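# Dimension-Free Pricing and Taxation via Tempered Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic pricing aims to learn good prices from observed sales. With $d$ interacting goods, known guarantees need a horizon that grows with $d$, unless the cross-price effects have a special form such as low rank. We show that this growth is unnecessary when consumers maximise a quasi-linear utility. Demand is then a *tempered gradient* of revenue, and rescaling all prices by one random factor reveals every partial derivative at once. First, for concave revenue or welfare, we obtain a regret per good of order $T^{3/4}$, $T^{2/3}$ or $\sqrt T$, according to curvature, with no dependence on $d$. Second, we obtain $\sqrt T$ for regular non-concave markets, also under inventory constraints. Third, we prove that the rates without inventory constraints are the optimal dimension-free ones, and that no dimension-free rate exists without utility maximisation.

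## 1 Introduction

In dynamic pricing, a seller posts prices $p_t\in[0,1]^d$ at each round and observes only the quantities sold. The classical criterion is the *regret* against the best fixed prices in a set $\mathcal K$:
$$\operatorname{Regret}_T=\max_{x\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big(U_t(x)-U_t(p_t)\big),$$
where $U_t$ is the expected revenue per good. For one good the optimal rates are well understood (Kleinberg and Leighton, 2003; Broder and Rusmevichientong, 2012).

**Many goods.** When goods are substitutes or complements, each price affects every demand. Besbes and Zeevi (2012) obtained a rate whose exponent tends to one as $d$ grows. Linearity or concavity makes the dependence on $d$ polynomial (Keskin and Zeevi, 2014; Roth et al., 2016; Chen and Shi, 2023), and Miao and Wang (2024, 2025) worked to lower the degree. Mueller et al. (2019) removed $d$ by assuming a linear demand of low rank.

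**Taxation.** A government that sets taxes also values consumer surplus, which it never observes. Cesa-Bianchi et al. (2025) solved this problem for one good, including the case of concave welfare. For many goods they formulate a model with quasi-linear consumers and only sketch an algorithm. Both lines of work leave the same question open: *under the usual concavity assumptions, must the time needed to learn grow with the number of goods?*

**How to obtain a gradient?** The gradient of revenue involves the $d\times d$ matrix of cross-price effects, which sales do not reveal. Existing general methods estimate this matrix or perturb the prices in many directions. Both approaches cost a power of $d$.

**Tempered experiments.** Haddouche, Wintenberger and Guedj (2023) obtain dimension-free bounds in online non-convex learning by evaluating the gradient at a random interpolation between the iterate $x$ and an expert $\nu$. Their mean update direction is $\int_0^1\nabla\ell(\nu+s(x-\nu))\,ds$. They analyse it through the fundamental theorem of calculus, following Cutkosky et al. (2023).

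Our starting point is that a market computes this very quantity. If consumers are quasi-linear, their demand $q$ and the revenue $U$, when smooth, satisfy
$$q(x)=\int_0^1\nabla U(sx)\,ds.\tag{1}$$
Here the expert is $\nu=0$, the advice to sell at cost. The averaging in (1) takes place along a single line, so it can be undone by experimenting along that line alone.

**Contributions and outline.** We answer the question negatively and determine the optimal dimension-free regret up to constant factors.

| Revenue or welfare | Optimal dimension-free regret $T^a$ |
|---|---|
| concave | $T^{3/4}$ |
| concave and smooth | $T^{2/3}$ |
| strongly concave | $T^{2/3}$ |
| strongly concave and smooth | $T^{1/2}$ |

Section 2 proves the upper bounds, for markets that may change at every round. Section 3 treats welfare that is concave in quantities but not in prices, and inventory constraints. Section 4 gives the lower bounds.

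## 2 Concave Welfare via Tempered Experiments

**Framework.** We use the inner product $\langle x,y\rangle=\frac1d\sum_ix_iy_i$. Norms, gradients, projections $\Pi$, smoothness and strong concavity all refer to it. Points of $[0,1]^d$ thus have norm at most one, and all payoffs are per good. Prices stand for markups over cost or for tax rates. We fix a weight $\lambda\in[0,1)$ on consumer surplus, with $\lambda=0$ for a profit-maximising seller.

**Definition 2.1.** A *market* is a convex $C^1$ function $v$ on $[0,1]^d$ with $v(0)=0$, whose *demand* $q=-\nabla v$ takes values in $[0,1]^d$. Its *welfare* is
$$U(x)=\langle x,q(x)\rangle+\lambda v(x).$$

By the envelope theorem, this covers any population that maximises utility minus expenditure over baskets in $[0,1]^d$, provided its mean demand is continuous. The function $v$ is its mean surplus, up to a constant. Note that $U(0)=0$ and $|U|\le1$.

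Nature fixes markets $v_1,\dots,v_T$. At round $t$ the learner posts $p_t\in[0,1]^d$ and observes sales $y_t\in[0,1]^d$ with conditional mean $q_t(p_t)$. The noise may be correlated across goods. Comparators lie in a closed convex set $\mathcal K\subseteq[0,3/4]^d$, so they stay away from the price cap. The *dynamic regret* replaces the fixed comparator by a sequence $z_1,\dots,z_T\in\mathcal K$, of *path length* $\sum_t\|z_{t+1}-z_t\|$.

> **Algorithm 1: Tempered Price Ascent.**
> *Parameters:* steps $\eta_t>0$, widths $\delta_t\in(0,1/4]$. *Initialisation:* $x_1\in\mathcal K$.
> For $t=1,\dots,T$:
> 1. Draw $u_t$ with density $\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. Set $s_t=1+\delta_tu_t$.
> 2. Post $p_t=s_tx_t$ and observe $y_t$.
> 3. Set $g_t=s_t\Big(\dfrac{4s_tu_t}{\delta_t(1-u_t^2)}-1-\lambda\Big)y_t$.
> 4. Update $x_{t+1}=\Pi_{\mathcal K}(x_t+\eta_tg_t)$.

**Theorem 2.2.** *Assume every $U_t$ is concave. Set $(k,b)=(1,6)$, or $(k,b)=(2,\beta)$ if every $U_t$ is also $\beta$-smooth.*

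*(i) Let $P\ge0$ and $\varrho=(1+2P)/T\le1$. Take $\delta_t=\frac14\varrho^{1/(2k+2)}$ and $\eta_t=\delta_t\sqrt\varrho/6$. Against any sequence of path length at most $P$, the dynamic regret of Algorithm 1 is at most*
$$(24+b)\,T\varrho^{\,k/(2k+2)}.$$

*(ii) If every $U_t$ is $\mu$-strongly concave, take $\delta_t=\frac14t^{-1/(k+2)}$ and $\eta_t=1/(\mu t)$. Then*
$$\operatorname{Regret}_T\le2\,(288/\mu+b)\,T^{2/(k+2)}.$$

With $P=0$ these are the four rates of the table. They are informative even with far fewer rounds than goods. A round costs $O(d)$ operations and one projection.

**Role of utility maximisation.** If $q$ has Jacobian $J$, then $\nabla U=(1-\lambda)q+J^\top x$. Rescaling prices measures $Jx$. This equals $J^\top x$ because $J=-\nabla^2v$ is symmetric.

**Comparison with literature.** For $\lambda=0$ one may apply bandit convex optimisation to the revenue. This gives $O(\sqrt d\,T^{3/4})$ (Flaxman et al., 2005; He and Zhang, 2026) or $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). Scalar feedback costs $d\sqrt T$ even for smooth, strongly convex losses (Shamir, 2013).

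The symmetry of $J$ is classical. Ramsey (1927) and Mirrlees (1976) use it to describe optimal taxes through a proportional tax change. It also underlies finite-difference methods in implicit differentiation and bilevel optimisation (Domke, 2010; Scellier and Bengio, 2017; Kwon et al., 2023). Line 3 is a one-point estimate in the manner of Flaxman et al. What is new, to our knowledge, is the dimension-free regret and its optimality.

The proof rests on the following lemma, which needs no concavity.

**Lemma 2.3.** *Fix a market, a point $x\in\mathcal K$ and a width $\delta\le1/4$. Let $s,g$ be as in lines 1–3 and put $\bar U(x)=\mathbb E\,U(sx)$. Then $\bar U$ is $C^1$, $\mathbb E g=\nabla\bar U(x)$ and $\mathbb E\|g\|^2\le36/\delta^2$.*

*Proof.* Let $\phi$ be the density of $s$. It vanishes at $1\pm\delta$, and $\phi'/\phi=-4u/(\delta(1-u^2))$. Since $\langle sx,q(sx)\rangle=-s\frac d{ds}v(sx)$, integration by parts gives
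$$\bar U(x)=\int\big((1+\lambda)\phi(s)+s\phi'(s)\big)\,v(sx)\,ds.$$
Differentiating under the integral,
$$\nabla\bar U(x)=-\mathbb E\Big[s\Big(1+\lambda+s\frac{\phi'(s)}{\phi(s)}\Big)q(sx)\Big]=\mathbb Eg.$$
Finally, $\mathbb E(4u/(1-u^2))^2=10$ and $\|y\|\le1$. Hence $(\mathbb E\|g\|^2)^{1/2}\le\frac{25}{16}\sqrt{10}/\delta+\frac52\le6/\delta$. ∎

*Proof of Theorem 2.2.* We first show that, for $z\in\mathcal K$,
$$U_t(z)-\bar U_t(z)\le b\,\delta_t^k.\tag2$$
The map $s\mapsto U_t(sz)$ is concave on $[0,4/3]$, with values in $[-1,1]$. Comparing it with its chords from $1$ to the two endpoints gives $U_t(z)-U_t(sz)\le6|s-1|$. In the smooth case, (2) follows from Taylor's formula and $\mathbb Es=1$, without using concavity.

The conditional expected welfare of round $t$ is $\bar U_t(x_t)$. Since $\mathbb Es^2\ge1$, the function $\bar U_t$ is $\mu$-strongly concave, with $\mu=0$ in case (i). Lemma 2.3 and the non-expansiveness of $\Pi_{\mathcal K}$ give
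$$\mathbb E[\bar U_t(z_t)-\bar U_t(x_t)]\le\mathbb E\Big[\frac{\|x_t-z_t\|^2-\|x_{t+1}-z_t\|^2}{2\eta_t}-\frac\mu2\|x_t-z_t\|^2\Big]+\frac{18\eta_t}{\delta_t^2}.$$

In case (i), $\mathcal K$ has diameter at most one, so $\|x_{t+1}-z_{t+1}\|^2\le\|x_{t+1}-z_t\|^2+2\|z_{t+1}-z_t\|$. Summing and adding (2) bounds the dynamic regret by
$$\frac{1+2P}{2\eta}+\frac{18\eta T}{\delta^2}+b\delta^kT=\frac{6T\sqrt\varrho}\delta+b\delta^kT,$$
and we substitute $\delta$. In case (ii), the distance terms telescope to a non-positive number. What remains is at most $(288/\mu+b)\sum_tt^{-k/(k+2)}$, and this sum is at most $2T^{2/(k+2)}$. ∎

## 3 Tempered Experiments for Non-Concave Welfare

Revenue management usually assumes concavity in the quantities sold (Gallego and van Ryzin, 1997). This covers logit demand, whose revenue is not concave in prices. In this section the market is fixed, and $C$ denotes constants depending only on the parameters $\beta,\mu,m$ below. Proofs are deferred to Appendix A.

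### 3.1 The Ascend algorithm

**Definition 3.1.** A function $F$ on a compact convex set $\mathcal C$ is *$(\beta,\mu,m)$-regular* if it is $\beta$-smooth and $F=r\circ\varphi$, where $\varphi(\mathcal C)$ is convex, $r$ is $\mu$-strongly concave on it, and $\|\varphi(w)-\varphi(w')\|\ge m\|w-w'\|$.

This is the hidden strong concavity of Fatkhullin et al. (2023), whose interpolation argument we use.

> **Algorithm 2: Ascend.**
> *Parameters:* $\rho=\min\{\frac12,\frac{\mu m^2}{16\beta}\}$, $n_j=\lceil(1+\rho)^j\rceil$, $\delta_j=\frac14n_j^{-1/4}$. *Initialisation:* $w_0\in\mathcal C$.
> For $j=0,1,\dots$: obtain an estimate $G_j$ of $\nabla F(w_j)$ and set $w_{j+1}=\Pi_{\mathcal C}(w_j+G_j/(2\beta))$.

**Lemma 3.2.** *If $F$ is regular, $|F|\le1$ and $\mathbb E\|G_j-\nabla F(w_j)\|^2\le C/\sqrt{n_j}$ for all $j$, then $\mathbb E[\max_{\mathcal C}F-F(w_j)]\le C/\sqrt{n_j}$ for all $j$.*

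### 3.2 Regular markets

**Theorem 3.3.** *Assume $U$ is $\beta$-smooth on $[0,1]^d$ and $(\beta,\mu,m)$-regular on $\mathcal K$. Run Ascend on $\mathcal K$, taking for $G_j$ the average of $g_t$ over $n_j$ rounds of lines 1–3 of Algorithm 1, at the point $w_j$ and with width $\delta_j$. Then $\operatorname{Regret}_T\le C\sqrt T$.*

**Application: logit demand.** Let $q_i(x)=e^{c_i-\omega x_i}/(1+\frac1d\sum_le^{c_l-\omega x_l})$, with $c_i\in[-1,0]$ and $\omega>0$. Write $y=q(x)$ and $y_0=1-\frac1d\sum_iy_i$. Up to a constant,
$$\omega U=\langle c,y\rangle-\langle y,\log y\rangle+(1-\lambda-y_0)\log y_0,$$
which is $1$-strongly concave in $y$. The image of $\mathcal K=[0,3/4]^d$ is a polytope, and $\nabla^2v\succeq\frac14\omega e^{-1-\omega}I$. Direct differentiation bounds $\beta$ in terms of $\omega$. The theorem therefore applies with $\varphi=q$ and a constant depending only on $\omega$. The learner need not know that demand is logit.

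### 3.3 Inventory constraints

Let $\lambda=0$, and suppose average sales must lie in a known convex body $\mathcal Y$ of *plans*. Put $\Omega=\{sy:\ s\in[\frac34,\frac54],\ y\in\mathcal Y\}$. We make three assumptions:

- $v$ is $m$-strongly convex and $q$ is $\beta$-Lipschitz.
- Each $y\in\Omega$ equals $q(X(y))$ for some clearing price $X(y)\in[0,1]^d$.
- The revenue $r(y)=\langle y,X(y)\rangle$ is $\beta$-smooth and $\mu$-strongly concave on $\Omega$.

**Constructing clearing prices.** We now temper quantities instead of prices. The subroutine $\mathrm{Clear}(y,n)$ starts from any price and runs $n$ rounds of
$$p_{k+1}=\Pi_{[0,1]^d}\big(p_k+(y_k-y)/(mk)\big).$$
We run Ascend on $r$, which is $(\beta,\mu,1)$-regular on $\mathcal Y$. Batch $j$ alternates between rounds of $\mathrm{Clear}((1+\delta_j)w_j,n_j)$ and $\mathrm{Clear}((1-\delta_j)w_j,n_j)$. With $p^+$ and $p^-$ their last prices, it returns
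$$G_j=\frac{(1+\delta_j)p^+-(1-\delta_j)p^-}{2\delta_j}.$$

**Theorem 3.4.** *Let $Z=\max_{t\le T}\operatorname{dist}(y_1+\dots+y_t,\ t\mathcal Y)$. This algorithm satisfies*
$$T\max_{\mathcal Y}r-\mathbb E\sum_{t=1}^T\langle p_t,y_t\rangle\le C\sqrt T\qquad\text{and}\qquad\mathbb EZ\le C\sqrt T.$$

**Hard stocks.** Suppose resource $l$ has stock $Tb_l$, and $\langle a_l,y\rangle\le b_l$ on $\mathcal Y$. Put $\Gamma=\max_l\|a_l\|/b_l$. No stock is exceeded up to round $T-\Gamma Z$. Stopping at the first shortage therefore adds at most $1+C\Gamma\sqrt T$ to the regret.

**Comparison with literature.** In total revenue, Theorem 3.4 gives $O(d\sqrt T)$. Miao and Wang (2025, 2024) obtain $\tilde O(d^{3.5}\sqrt T)$ and $\tilde O(d^{3.25}\sqrt T)$ under similar regularity. Unlike them, we assume utility maximisation and a known set of clearable plans. Gradient ascent over quantities with an inner price search goes back to Chen and Shi (2023), and the two-level structure to Roth et al. (2016).

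## 4 Lower Bounds

We take $\mathcal K=[0,3/4]^d$, $\beta=2$ and $\mu=(1-\lambda)/2$. The learner may post any price in $[0,1]^d$.

**Theorem 4.1.** *There is $c>0$, depending only on $\lambda$, such that the following holds for every even $d$, every $T$ and every algorithm.*

*(i) For each row $T^a$ of the table, some fixed market of that class, with i.i.d. noise, forces*
$$\operatorname{Regret}_T\ge c\min\{T^a,\ d\sqrt T\}.$$
*In the last row this market is also regular, with constants depending only on $\lambda$.*

*(ii) Let $\lambda=0$ and drop the requirement that $q$ be a gradient. Some affine demand with $\beta$-smooth, $\mu$-strongly concave revenue forces*
$$\operatorname{Regret}_T\ge c\min\{T,\ d\sqrt T\}.$$

The proof is deferred to Appendix B. The rate $T^{3/4}$ is thus exact for $T\le d^4$, the rate $T^{2/3}$ for $T\le d^6$, and the rate $\sqrt T$ for all $T$. Part (ii) shows that, without symmetry, the regret can remain linear for $d^2$ rounds.

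**Role of the path length.** The proof bounds the regret averaged over a random market. Drawing a fresh market on each of $\lfloor P\rfloor+1$ equal blocks shows that the dependence on $P$ in Theorem 2.2(i) is also optimal when $d\ge T^{1/4}$.

## 5 Conclusion

Demand is a tempered gradient of revenue, so a common random discount or surcharge suffices to learn all prices together. Under the usual concavity assumptions, the time needed does not grow with the number of goods, and we identified the optimal rates. Two questions remain. *(i)* What is the exact dependence on $d$ for concave welfare at horizons beyond $d^4$? *(ii)* Does concavity in quantities give a dimension-free rate without the conditioning assumptions of Section 3?

## Structure of the appendix

Appendix A proves the results of Section 3. Appendix B gives a general testing argument and applies it to three families of demands.

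## A Proofs of Section 3

### A.1 Proof of Lemma 3.2

Let $w^*$ maximise $F$ and put $\Delta=F(w^*)-F$. Write $w=w_j$, $w'=w_{j+1}$ and $e=G_j-\nabla F(w)$. Strong concavity gives $\Delta(w)\ge\frac\mu2\|\varphi(w)-\varphi(w^*)\|^2$. Choose $z\in\mathcal C$ with $\varphi(z)=(1-2\rho)\varphi(w)+2\rho\varphi(w^*)$. Then
$$\Delta(z)\le(1-2\rho)\Delta(w),\qquad\|z-w\|^2\le\frac{8\rho^2}{\mu m^2}\Delta(w)\le\frac\rho{2\beta}\Delta(w).$$
The point $w'$ maximises $\langle G_j,\cdot-w\rangle-\beta\|\cdot-w\|^2$ over $\mathcal C$. With smoothness and Young's inequality, this gives
$$\begin{aligned}F(w')&\ge F(w)+\langle G_j,w'-w\rangle-\beta\|w'-w\|^2-\|e\|^2/(2\beta)\\&\ge F(w)+\langle G_j,z-w\rangle-\beta\|z-w\|^2-\|e\|^2/(2\beta)\\&\ge F(z)-2\beta\|z-w\|^2-\|e\|^2/\beta.\end{aligned}$$
Hence $\Delta(w')\le(1-\rho)\Delta(w)+\|e\|^2/\beta$. The numbers $A_j=(1+\rho)^{j/2}\,\mathbb E\Delta(w_j)$ then satisfy $A_0\le2$ and $A_{j+1}\le(1-\rho/2)A_j+C$, so they are bounded. ∎

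Since $n_j$ grows geometrically, the batches started by round $T$ satisfy
$$\textstyle\sum_j\sqrt{n_j}\le C\sqrt T.\tag3$$

### A.2 Proof of Theorem 3.3

As $\mathbb Es=1$, we have $\nabla\bar U(x)-\nabla U(x)=\mathbb E[s(\nabla U(sx)-\nabla U(x))]$, which has norm at most $\beta\delta_j$. Within a batch, the errors $g_t-\nabla\bar U(w_j)$ are martingale differences. Lemma 2.3 gives
$$\mathbb E\|G_j-\nabla U(w_j)\|^2\le\beta^2\delta_j^2+\frac{36}{n_j\delta_j^2}\le\frac C{\sqrt{n_j}}.$$
By Lemma 3.2 and the smooth case of (2), each round of batch $j$ has expected regret at most $C/\sqrt{n_j}$. We conclude with (3). ∎

### A.3 Proof of Theorem 3.4

*Gradient identity.* Let $V(y)=\min_{x\in[0,1]^d}\{v(x)+\langle x,y\rangle\}$. The minimiser is unique, and it equals $X(y)$ for $y\in\Omega$. By Danskin's theorem, $V$ is $C^1$ with $\nabla V=X$ on $\Omega$. For $y\in\mathcal Y$, the fundamental theorem of calculus gives
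$$V((1+\delta)y)-V((1-\delta)y)=\int_{1-\delta}^{1+\delta}r(sy)\,\frac{ds}s.$$
Differentiating in the interior of $\mathcal Y$ and extending by continuity,
$$\frac{(1+\delta)X((1+\delta)y)-(1-\delta)X((1-\delta)y)}{2\delta}=\frac1{2\delta}\int_{1-\delta}^{1+\delta}\nabla r(sy)\,ds.\tag4$$
The right side is within $\beta\delta$ of $\nabla r(y)$.

*Clearing.* In $\mathrm{Clear}(y,n)$, let $e_k=\mathbb E\|p_k-X(y)\|^2\le1$. Strong convexity of $v$ and $\|y_k-y\|\le1$ give $e_{k+1}\le(1-2/k)e_k+1/(mk)^2$. By induction,
$$e_k\le\max\{2,m^{-2}\}/k.\tag5$$
By (4) and (5), $\mathbb E\|G_j-\nabla r(w_j)\|^2\le2\beta^2\delta_j^2+C/(n_j\delta_j^2)\le C/\sqrt{n_j}$. Thus Lemma 3.2 applies.

*Revenue.* The function $U$ is $(1+\beta)$-Lipschitz. By (5), the $k$-th round of $\mathrm{Clear}(y,n)$ earns at least $r(y)-C/\sqrt k$ in expectation. Smoothness gives $r((1+\delta)w)+r((1-\delta)w)\ge2r(w)-\beta\delta^2$. So batch $j$, complete or not, has expected regret at most $C\sqrt{n_j}$, and we apply (3).

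*Constraints.* Let $y_t^\circ$ be the target of round $t$. Each pair of targets averages to a plan, so $\sum_{i\le t}y_i^\circ$ is within distance one of $t\mathcal Y$. By (5), (3) and the Lipschitz property of $q$, we have $\sum_t\mathbb E\|q(p_t)-y_t^\circ\|\le C\sqrt T$. Doob's inequality gives $\mathbb E\max_t\|\sum_{i\le t}(y_i-q(p_i))\|\le2\sqrt T$. Adding these three bounds controls $\mathbb EZ$. ∎

## B Proof of Theorem 4.1

### B.1 A general testing argument

Here constants depend only on $\lambda$. Let $d=2n$, let $\mathbf 1$ be the all-ones vector, and put $\bar x=\langle\mathbf 1,x\rangle$. Let $f_i$ have entries $+1$ and $-1$ in positions $2i-1$ and $2i$, and zeros elsewhere. The projection of $x$ onto the span of the $f_i$ is $z=\sum_iz_if_i$, where $z_i=(x_{2i-1}-x_{2i})/2$ and $\|z\|^2=\frac1n\sum_iz_i^2$.

For $\sigma\in\{\pm1\}^n$, the vector $\theta=\sum_i\sigma_if_i$ has norm one and is orthogonal to $\mathbf 1$. Put
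$$w=\langle\theta,x\rangle=\tfrac1n\textstyle\sum_i\sigma_iz_i,\qquad\text{so that}\qquad|w|\le\|z\|\le\tfrac12.$$
Let $\sigma^i$ be $\sigma$ with its $i$-th sign flipped. This flip changes $w$ by $2|z_i|/n$.

Fix $\tau\in(0,1]$ and $\alpha\in(0,1/36]$. Put $\varepsilon=\tau\alpha^2$ and $x_\sigma=\frac23\mathbf 1+\alpha\theta\in\mathcal K$. We shall construct demands $q_\sigma$ for which
$$q_\sigma(x)-q_{\sigma^i}(x)=c_0\mathbf 1+\textstyle\sum_jc_jf_j,$$
and we write $H_{\sigma,i}(x)=\sum_{j=0}^nc_j^2$. With $\Delta_\sigma(x)=U_\sigma(x_\sigma)-U_\sigma(x)$, each family will satisfy the following on $[0,1]^d$, for some $\zeta\ge0$:

- **(H1)** $q_\sigma(x)\in[\frac1{12},\frac{11}{12}]^d$.
- **(H2)** $\Delta_\sigma(x)\ge\frac{1-\lambda}4\,\tau\|x-x_\sigma\|^2$.
- **(H3)** $\frac1n\sum_iH_{\sigma,i}(x)\le C\varepsilon\,(\varepsilon+\Delta_\sigma(x))\,(d^{-2}+\zeta)$.

Since $\|z\|\le\alpha+\|x-x_\sigma\|$, (H2) implies
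$$\tau(\alpha^2+\|z\|^2)\le C(\varepsilon+\Delta_\sigma(x)).\tag6$$

Sales are $y=q_\sigma(p)+\frac1{24}(\xi_0\mathbf 1+\sum_j\xi_jf_j)$, where the $\xi_j$ are drawn afresh at each round, independently, from the density of Algorithm 1. By (H1), $y\in[0,1]^d$. If $q_\sigma$ is the demand of a market, then so is each realised demand function.

**Lemma B.1.** *Under (H1)–(H3), if $T\varepsilon^2(d^{-2}+\zeta)$ is below a small enough constant, the regret averaged over $\sigma$ is at least $(1-\lambda)\varepsilon T/16$.*

*Proof.* We follow Assouad's method. The derivative of the square root of the density of $\xi_j$ has squared $L^2$ norm $5/2$. So at price $x$, the Hellinger affinity between the laws of $y$ under $\sigma$ and $\sigma^i$ is at least $1-h(x)$, where $h=720H_{\sigma,i}$.

Fix the learner's random seed. Stop the interaction just before the running sum of $h(p_t)$ would exceed $1/32$. By backward induction, when a budget $B$ remains, the affinity of the remaining transcripts is at least $1-B$, because $(1-h)(1-B+h)\ge1-B$ for $h\le B$. The stopped transcripts are therefore at total variation distance at most $\sqrt{1-(31/32)^2}\le1/4$. Bounding the probability of stopping by Markov's inequality and averaging over the seed gives
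$$\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})\le\tfrac14+32\,\mathbb E_\sigma\textstyle\sum_th(p_t).$$

We may assume that the average regret is at most $\varepsilon T$. By (H3), the right side then averages to at most $1/2$ over $\sigma$ and $i$. Pairing $\sigma$ with $\sigma^i$ shows that, at each round, the event $\sigma_iz_i(p_t)\le0$ has average probability at least $1/4$. Hence $\|p_t-x_\sigma\|^2\ge\frac1n\sum_i(z_i(p_t)-\alpha\sigma_i)^2$ averages to at least $\alpha^2/4$. Now apply (H2). ∎

Below we write $\kappa=(2-\lambda)/(1-\lambda)\ge2$.

### B.2 Linear markets: $\zeta=\tau$

The optimal prices will be nearly uninformative, as in Broder and Rusmevichientong (2012). Put $\gamma=\frac32(2-\lambda)\tau\alpha\le\tau/12$ and define a symmetric operator $B$ by
$$\kappa Bx=\bar x\mathbf 1+\tau(x-\bar x\mathbf 1)-\gamma(\bar x\,\theta+w\mathbf 1).$$
Since $\gamma\le\sqrt\tau/2$,
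$$\kappa\langle x,Bx\rangle\ge\tfrac12\big(\bar x^2+\tau\|x-\bar x\mathbf 1\|^2\big)\qquad\text{for all }x\in\mathbb R^d.\tag7$$
Thus $v(x)=\frac12\langle x,Bx\rangle-\kappa\langle x,Bx_\sigma\rangle$ is convex. By the choice of $\gamma$, its demand $q_\sigma=B(\kappa x_\sigma-x)$ satisfies
$$\kappa q_\sigma(x)=\tfrac{2\kappa}3\mathbf 1-(1-\tau)\bar x\mathbf 1-\tau x+\gamma(\bar x-\tfrac23)\theta+\gamma(w-\kappa\alpha)\mathbf 1.$$
The terms without $\gamma$ give $q_\sigma$ entries in $[\frac16,\frac23]$. The others change each entry by at most $\gamma$, which proves (H1).

Expanding the welfare gives $\Delta_\sigma(x)=\frac{2-\lambda}2\langle x-x_\sigma,B(x-x_\sigma)\rangle$. With (7), this yields both (H2) and $(\bar x-\frac23)^2\le C\Delta_\sigma(x)$. The formula for $q_\sigma$ gives
$$H_{\sigma,i}\le C\gamma^2\big(z_i^2/d^2+(\bar x-\tfrac23)^2\big).$$
Since $\gamma^2\le9\tau\varepsilon$, averaging over $i$ and using (6) proves (H3) with $\zeta=\tau$.

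The welfare is concave and $2$-smooth. For $\tau=1$ it is $\frac{1-\lambda}2$-strongly concave. It is then also regular with $\varphi=q_\sigma$, because $\frac1{2\kappa}I\preceq B\preceq I$.

### B.3 Kinked markets: $\zeta=\tau\varepsilon$

We hide $\theta$ in a thin slab, so that the averaging in (1) dilutes it. Put $\gamma=\tau\alpha$ and
$$W(x)=\min\big\{\bar x,\ \tfrac43-\bar x,\ \tfrac23+\gamma(w-\alpha)\big\},\qquad U_\sigma(x)=\tfrac{1-\lambda}2\Big(W(x)+\tfrac23\tau\bar x-\tfrac\tau2\|x\|^2\Big).$$
This function is $\frac{1-\lambda}2\tau$-strongly concave and vanishes at $0$. All three pieces of $W$ agree at $x_\sigma$, and bounding $W$ by its third piece gives (H2).

Define $v(x)=-\int_0^1s^{-1-\lambda}U_\sigma(sx)\,ds$, which is convex. The kinks of $W$ lie on hyperplanes that avoid the origin, so each ray meets them finitely often. By dominated convergence, $v$ is $C^1$ and
$$q_\sigma(x)=\int_0^1s^{-\lambda}\nabla U_\sigma(sx)\,ds=\tfrac12\Big(\int\nabla W(sx)\,\pi(ds)+\tau\big(\tfrac23\mathbf 1-x/\kappa\big)\Big),$$
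where $\pi(ds)=(1-\lambda)s^{-\lambda}ds$ on $[0,1]$. The welfare of $v$ is $\int_0^1\frac d{ds}[s^{-\lambda}U_\sigma(sx)]\,ds=U_\sigma(x)$, as required.

The third piece is the strict minimum on
$$S=\{s\in[0,1]:\ |s\bar x-\tfrac23|<\gamma(\alpha-sw)\}.$$
There $\nabla W(sx)=\gamma\theta$. Almost everywhere else, $\nabla W(sx)=\operatorname{sign}(\frac23-s\bar x)\mathbf 1$.

Any $s\in S$ has $s\bar x>0.6$. Hence $\nabla W(sx)=\mathbf 1$ for $s\le0.6$, a set of $\pi$-measure at least $0.6$. The entries of $q_\sigma$ therefore lie in $[\frac1{10},\frac56]$, which proves (H1).

If $\bar x\le0.6$, then $S$ is empty for every $\sigma$ and $H_{\sigma,i}=0$. Otherwise
$$S=\Big\{s\in[0.6,1]:\ \frac{2/3-\gamma\alpha}{\bar x-\gamma w}<s<\frac{2/3+\gamma\alpha}{\bar x+\gamma w}\Big\}.$$
Both endpoints are $C\gamma$-Lipschitz in $w$, and $\pi$ has density at most $2$ on $[0.6,1]$. If $S'$ is the corresponding set for $\sigma^i$, then
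$$\pi(S)\le C\gamma(\alpha+|w|),\qquad\pi(S\triangle S')\le C\gamma|z_i|/n.$$
The coefficients of $q_\sigma-q_{\sigma^i}$ satisfy
$$|c_0|\le\pi(S\triangle S'),\qquad|c_i|\le\gamma\big(\pi(S)+\pi(S\triangle S')\big),\qquad|c_j|\le\gamma\,\pi(S\triangle S')\quad(j\ne0,i).$$
Consequently
$$\tfrac1n\textstyle\sum_iH_{\sigma,i}\le C\gamma^2(d^{-2}+\gamma^2)(\alpha^2+\|z\|^2).$$
Since $\gamma^2=\tau\varepsilon$, (6) gives (H3) with $\zeta=\tau\varepsilon$.

### B.4 Asymmetric demands: $\zeta=0$

Let $\lambda=0$, $\tau=1$ and $2q_\sigma(x)=\frac43\mathbf 1-x+3\alpha(w-\alpha)\mathbf 1$. This satisfies (H1). The revenue is a quadratic whose gradient vanishes at $x_\sigma$. With $e=x-x_\sigma$,
$$\Delta_\sigma(x)=\tfrac12\big(\|e\|^2-3\alpha\langle\mathbf 1,e\rangle\langle\theta,e\rangle\big)\in\big[\tfrac14\|e\|^2,\ \|e\|^2\big].$$
This gives (H2) and the required curvature. Only $c_0$ is non-zero, so $H_{\sigma,i}\le C\alpha^2z_i^2/d^2$. By (6), (H3) holds with $\zeta=0$.

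### B.5 Choice of parameters

Take $\varepsilon=c_*\min\{T^{a-1},\,d/\sqrt T\}$ with $c_*\le36^{-2}$, and choose the family and parameters as follows.

| Class | $a$ | Family | $\tau$ | $\alpha$ | $\zeta$ |
|---|---|---|---|---|---|
| concave | $3/4$ | B.3 | $36^2\varepsilon$ | $1/36$ | $36^2\varepsilon^2$ |
| concave and smooth | $2/3$ | B.2 | $36^2\varepsilon$ | $1/36$ | $36^2\varepsilon$ |
| strongly concave | $2/3$ | B.3 | $1$ | $\sqrt\varepsilon$ | $\varepsilon$ |
| strongly concave and smooth | $1/2$ | B.2 | $1$ | $\sqrt\varepsilon$ | $1$ |
| asymmetric | $1$ | B.4 | $1$ | $\sqrt\varepsilon$ | $0$ |

In every row, $T\varepsilon^2(d^{-2}+\zeta)\le Cc_*^2$. For $c_*$ small enough, Lemma B.1 gives some $\sigma$ with regret at least $(1-\lambda)\varepsilon T/16$. This proves both parts of Theorem 4.1. ∎
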